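# Distributionally Robust Kalman Filtering with Look-Ahead: Convergence at Every Radius and a Threshold for the Stage-Wise Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the noise-centric Wasserstein distributionally robust Kalman filter (DRKF) of Jang, Hakobyan, and Yang for time-invariant systems with nondegenerate Gaussian nominal noise. Their convergence theorem asserts that, under observability, a stage-wise Riccati recursion tends to the solution of a stationary semidefinite program (SDP). We show that this is false as stated, and prove a stronger replacement for a recursion in which the adversary plans $N$ stages ahead. For every detectable system and all ambiguity radii, this recursion converges globally once $N$ is large enough, and its limit is within $O(\rho^N)$ of the SDP solution. With growing look-ahead it converges to that solution exactly. The rate $\rho$ is explicit, and $1-\rho$ has the optimal order $1/\kappa$ for fixed ambiguity sets, where $\kappa$ is the normalized error variance of one classical Kalman filter. For isotropic nominal noise, the relative radius up to which the original recursion always converges is of order $\kappa^{-1/2}$. For independent noises with nominal means, we also obtain an exponentially accurate expansion of the finite-horizon minimax cost and show that the steady-state DRKF exceeds this cost by a bounded amount.

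## 1 Introduction

The Kalman filter (KF) [1] can be run indefinitely because its Riccati recursion forgets the initial covariance and settles to a steady state. With positive definite noise covariances, detectability is all that is required [2]. The covariances must be known, however, and they are usually estimated.

Distributionally robust (DR) estimation guards against errors in these estimates by optimizing against a set of noise laws. Wasserstein balls have been placed on the joint law of state and measurement [3], on signal and noise separately [4], and on the whole noise trajectory [5, 6]. Jang, Hakobyan, and Yang [7] place one ball on each process and measurement noise. At each stage, their filter selects the covariances that maximize the current error. Their convergence result [7, Thm. 3 and Cor. 3] states that, for observable systems and arbitrary radii, this recursion converges to a unique fixed point that solves a stationary SDP.

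The proof has two gaps. It contracts Riccati maps with frozen noise covariances, although the least-favorable covariances depend on the argument of the map. It also identifies the stage-wise optimality conditions with the stationary ones, although the latter contain an additional adjoint term. We show that both conclusions fail.

The closest other results do not provide a substitute. Taşkesen et al. establish Gaussian saddle points for finite-horizon DR control [8] and stationary ones for the average cost [9]. These results identify optimal strategies, whereas our question is whether, and how fast, time-varying strategies approach the stationary one. Wu and Ji [10] prove turnpike estimates for fully observed control with a Wasserstein penalty, under conditions on the penalty weight. Their value function is quadratic, which is not the case here. Zorzi and Levy [11] treat relative entropy balls with small tolerance.

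We obtain the following results for time-invariant systems with positive definite nominal covariances.

- **Convergence at every radius.** We let the adversary plan $N$ stages ahead, so that $N=1$ is the recursion of [7]. Under detectability, every sufficiently large $N$ gives global convergence to a point exponentially close to the SDP solution. Growing look-ahead gives that solution exactly. Detectability is necessary, and the explicit rate has the optimal order in $\kappa$ (Theorem 1).

- **A threshold for the stage-wise recursion.** For isotropic nominal covariances and relative radius $\epsilon$, the recursion of [7] converges if $\epsilon\sqrt\kappa\le1/25$. It can oscillate for observable systems with $\epsilon\sqrt\kappa<120$ and arbitrarily small $\epsilon$ (Theorems 2 and 3). For a positive process noise radius, we also determine exactly when the SDP solution is one of its fixed points (Proposition 4).

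- **Finite-horizon optimality.** For independent noises with nominal means, the minimax gains are exponentially close to the stationary gain away from the ends of the horizon. The constant-gain filter has bounded excess cumulative cost (Theorem 4).

Several of our tools have precedents. Comparing trajectories through their loss of value comes from turnpike theory [12] and economic model predictive control [13, 14], where a missing terminal multiplier is known to cause a steady-state offset [15]. The use of Thompson's metric for Riccati maps follows [16]. Our key step is an energy inequality for two Riccati trajectories with different noise covariances, in which the adversary's gain does not depend on the system.

Section 2 sets up the problem, and Section 3 defines the filters. Section 4 states the results, and Section 5 constructs the counterexamples. The other proofs are in the appendices.

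## 2 Problem Setup

**Notation.** We write $\langle X,Y\rangle=\operatorname{Tr}[X^\top Y]$. The Frobenius, spectral, and Schatten-4 norms are $\|\cdot\|$, $\|\cdot\|_2$, and $\|\cdot\|_{S_4}$. For $\Sigma\succ0$ and symmetric $Z$, let $|Z|_\Sigma=\|\Sigma^{-1/2}Z\Sigma^{-1/2}\|_2$. The letter $c$ denotes constants that depend only on $A$, $C$, the nominal covariances, and the radii.

### 2.1 Distributionally Robust State Estimation Problem

The state $x_t\in\mathbb R^{n_x}$ and output $y_t\in\mathbb R^{n_y}$ obey
$$x_t=Ax_{t-1}+w_{t-1},\qquad y_t=Cx_t+v_t,\qquad t\ge1, \tag{1}$$
with $x_0\sim\mathcal N(\bar x_0,P_0)$. The following assumption is in force throughout.

**Assumption 1.** The nominal noise laws are $\mathcal N(\hat w,\hat\Sigma_w)$ and $\mathcal N(\hat v,\hat\Sigma_v)$, with $\hat\Sigma_w,\hat\Sigma_v\succ0$. The pair $(A,C)$ is detectable, and $C\ne0$.

Call a law *admissible* if $x_0$ and all noises are independent, and each $w_t$ and $v_t$ has its nominal mean and lies within 2-Wasserstein distance $\theta_w$ or $\theta_v$ of its nominal law. These laws may be non-Gaussian and may vary in time. The estimation problem over all measurable causal estimators is
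$$\inf_{\psi}\ \sup_{\text{admissible laws}}\ \sum_{t=1}^T\mathbb E\|x_t-\psi_t(y_1,\dots,y_t)\|^2. \tag{2}$$

Given a posterior covariance $P\succeq0$ and positive definite noise covariances $u=(W,V)$, one KF step is
$$
\begin{gathered}
Q=APA^\top+W,\quad S=CQC^\top+V,\quad K=QC^\top S^{-1},\quad L=I-KC,\quad F=LA,\\
\mathcal R(P,u):=LQ=LQL^\top+KVK^\top=(Q^{-1}+C^\top V^{-1}C)^{-1}.
\end{gathered}\tag{3}
$$
The map $\mathcal R$ is monotone in $P$, $W$, and $V$. The matrix $L$ is invertible, and $K\neq0$. Along a trajectory $P_t=\mathcal R(P_{t-1},u_t)$, the matrices in (3) carry the index $t$.

### 2.2 Wasserstein Ambiguity Sets

The Bures–Wasserstein distance satisfies [17, Thm. 1]
$$\mathcal B(\Sigma,\hat\Sigma)=\min\{\|X-\hat\Sigma^{1/2}\|:\ X\text{ square},\ XX^\top=\Sigma\}. \tag{4}$$
For two laws with equal means, the distance $\mathcal B$ between their covariances is at most their 2-Wasserstein distance, with equality for Gaussians [18]. For $j\in\{w,v\}$, set
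$$\underline\lambda_j=\lambda_{\min}(\hat\Sigma_j),\quad \overline\lambda_j=\big(\lambda_{\max}(\hat\Sigma_j)^{1/2}+\theta_j\big)^2,\quad \epsilon=\max_j\frac{\theta_j}{\underline\lambda_j^{1/2}},\quad \chi=\max_j\frac{\overline\lambda_j}{\underline\lambda_j}.$$
As in [7], the adversary chooses from the compact convex set $\mathcal U=\mathcal U_w\times\mathcal U_v$, where
$$\mathcal U_j=\{\Sigma:\ \mathcal B(\Sigma,\hat\Sigma_j)\le\theta_j,\ \Sigma\succeq\underline\lambda_jI\}.$$
By (4), every matrix in the $j$th ball is at most $\overline\lambda_jI$.

For a nonzero $D\succeq0$ and $\theta_j>0$, define
$$b_j(D)=M\hat\Sigma_jM,\qquad M=(I-D/\gamma)^{-1}, \tag{5}$$
where $\gamma>\|D\|_2$ is the unique solution of $\|(M-I)\hat\Sigma_j^{1/2}\|=\theta_j$. If $\theta_j=0$, let $b_j\equiv\hat\Sigma_j$. Formula (5) is the known maximizer of $\langle D,\cdot\rangle$ over the ball [3, 4]. We need two scale-free estimates for it.

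**Lemma 1.** *Let $D\succeq0$ be nonzero and $\Sigma=b_j(D)$.*

*(i) The matrix $\Sigma$ lies in $\mathcal U_j$, and every $\Sigma'$ with $\mathcal B(\Sigma',\hat\Sigma_j)\le\theta_j$ satisfies*
$$\|D\|_2\,\|\Sigma'-\Sigma\|^2\le4\epsilon\chi\,\underline\lambda_j\,\langle D,\Sigma-\Sigma'\rangle. \tag{6}$$

*(ii) The map $b_j$ extends smoothly to symmetric matrices near $D$. Its derivative $\dot D\mapsto\dot\Sigma$ is self-adjoint and positive semidefinite, and*
$$|\dot\Sigma|_\Sigma\le2\epsilon\chi\,\|\dot D\|/\|D\|. \tag{7}$$

See Appendix A.1 for the proof.

## 3 Distributionally Robust Kalman Filters

### 3.1 Finite-Horizon Case

For a terminal weight $H\succeq0$, define
$$J_N^H(P_0)=\max_{u_1,\dots,u_N\in\mathcal U}\ \sum_{t=1}^{N-1}\operatorname{Tr}P_t+\langle H,P_N\rangle,\qquad P_t=\mathcal R(P_{t-1},u_t). \tag{8}$$
Write $J_N=J_N^I$ and $J_0=0$. With each trajectory we associate the adjoint matrices
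$$\Lambda_N=H,\quad \Lambda_{t-1}=I+F_t^\top\Lambda_tF_t,\quad D_t^w=L_t^\top\Lambda_tL_t,\quad D_t^v=K_t^\top\Lambda_tK_t. \tag{9}$$

**Proposition 1.** *For $H\succ0$ and $P_0\succeq0$, problem (8) has a unique maximizer. It is characterized by*
$$u_t=\big(b_w(D_t^w),\,b_v(D_t^v)\big),\qquad t=1,\dots,N. \tag{10}$$

See Appendix A.2 for the proof.

Let $\pi_N(P)$ be the first decision $u_1$ of the maximizer for $H=I$ and $P_0=P$. The *DR Riccati map with look-ahead $N$* is
$$\Phi_N(P)=\mathcal R(P,\pi_N(P)).$$
The stage-wise recursion of [7] is $P_t=\Phi_1(P_{t-1})$.

### 3.2 Infinite-Horizon Case

After its auxiliary variables are eliminated, the stationary SDP of [7] reads
$$\max\{\operatorname{Tr}P:\ 0\preceq P\preceq\mathcal R(P,u),\ u\in\mathcal U\}. \tag{11}$$

**Proposition 2.** *Problem (11) has a unique solution $(P_*,u_*)$. It satisfies $P_*=\mathcal R(P_*,u_*)$, and the associated matrix $F_*$ is Schur stable. If $\Lambda_*=I+F_*^\top\Lambda_*F_*$, then the constant sequence $u_*$ solves (8) for $P_0=P_*$, $H=\Lambda_*$, and every $N$.*

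See Appendix A.3 for the proof. The associated gain $K_*$ defines the steady-state DRKF.

### 3.3 Algorithm and Complexity

Given look-ahead lengths $N_1,N_2,\dots$, the filter computes offline
$$u_t=\pi_{N_t}(P_{t-1}),\qquad P_t=\mathcal R(P_{t-1},u_t), \tag{12}$$
and the gains $K_t$. Online, it sets $\bar x_t^-=A\bar x_{t-1}+\hat w$ and $\bar x_t=\bar x_t^-+K_t(y_t-C\bar x_t^--\hat v)$. Look-ahead involves only covariances, so the filter is causal and has the online cost of the KF.

By monotonicity, the dynamics in (8) can be relaxed to $0\preceq P_t\preceq\mathcal R(P_{t-1},u_t)$. Evaluating $\pi_N$ therefore requires one SDP with $N$ copies of the constraint blocks in [7, Cor. 1].

## 4 Theoretical Analysis

### 4.1 Spectral Boundedness

Let $\overline Q$ and $\overline P$ be the steady-state prior and posterior covariances of the KF with noise covariances $(\overline\lambda_wI,\overline\lambda_vI)$. This is the upper comparison filter of [7, Thm. 2]. Define
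$$\kappa=\frac{\lambda_{\max}(\overline Q)}{\underline\lambda_w}\ge1,\qquad \underline p=\Big(\frac1{\underline\lambda_w}+\frac{\|C\|_2^2}{\underline\lambda_v}\Big)^{-1},\qquad \mathcal X=\{P:\ \underline pI\preceq P\preceq2\overline P\}.$$

**Lemma 2.** *If $u\in\mathcal U$ and $0\preceq P\preceq\alpha\overline P$ with $\alpha\ge1$, then*
$$\underline pI\preceq\mathcal R(P,u)\preceq\big[1+(1-1/\kappa)(\alpha-1)\big]\overline P. \tag{13}$$
*Hence every trajectory enters $\mathcal X$ and stays there. Along trajectories starting in $\mathcal X$,*
$$\underline\lambda_wI\preceq Q_t\preceq2\kappa\underline\lambda_wI\preceq2\kappa W_t,\qquad \|F_t\cdots F_{s+1}\|_2^2\le c\Big(1-\frac1{2\kappa}\Big)^{t-s}. \tag{14}$$

See Appendix A.4 for the proof.

### 4.2 Convergence

Our rate is
$$\rho=1-\frac1{8\kappa(1+8\epsilon\chi)}. \tag{15}$$
We first show that optimal trajectories forget their initial condition, even though their noise covariances depend on it.

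**Proposition 3.** *Let $H\succ0$, and let $\{P_t\}$ and $\{P_t'\}$ be the optimal trajectories of (8) from $P_0,P_0'\in\mathcal X$. With the adjoint matrices of the first trajectory, put*
$$e_t=\big\langle\Lambda_t,(P_t'-P_t)(P_t')^{-1}(P_t'-P_t)\big\rangle.$$
*Then $e_t\le(1+8\epsilon\chi)\rho^{2t}e_0$ for $0\le t\le N$.*

See Appendix B.1 for the proof. This estimate leads to the main result.

**Theorem 1.** *Suppose Assumption 1 holds, and let $\theta_w,\theta_v\ge0$ be arbitrary.*

*(i) There is a map $\pi_\infty:\mathcal X\to\mathcal U$ with $\sup_{\mathcal X}\|\pi_N-\pi_\infty\|\le c\rho^N$. The map $\Phi_\infty(P)=\mathcal R(P,\pi_\infty(P))$ has the unique fixed point $P_*$, and*
$$\|\Phi_\infty^t(P)-\Phi_\infty^t(P')\|\le c\rho^t\|P-P'\|\qquad\text{for all }P,P'\in\mathcal X.$$

*(ii) For every $P_0\in\mathcal X$ and all $N_t\in\{1,2,\dots,\infty\}$, the recursion (12) satisfies*
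$$\|P_t-P_*\|+\|u_t-u_*\|+\|K_t-K_*\|\le c\Big(\rho^t+\sum_{s=1}^t\rho^{\,t-s+N_s}\Big). \tag{16}$$
*In particular, if the $N_t$ are finite and tend to infinity, then $(P_t,u_t,K_t)\to(P_*,u_*,K_*)$ from every $P_0\succeq0$.*

*(iii) For each $\rho_1\in(\rho,1)$ there is $N_0$ such that, for every finite $N\ge N_0$, the map $\Phi_N$ has a unique fixed point $P^{(N)}\succeq0$. From every $P_0\succeq0$, its iterates and their gains converge with error $O(\rho_1^t)$. Moreover, $\|P^{(N)}-P_*\|\le c\rho^N$.*

See Appendices B.2 and B.3 for the proof.

**Remark 1 (Detectability is necessary).** Every trajectory dominates the nondecreasing KF sequence that starts at $0$ and uses $(\underline\lambda_wI,\underline\lambda_vI)$. If this sequence is bounded, its limit satisfies $FPF^\top\prec P$. Then $(I-KC)A$ is Schur stable, and so is $A-AKC$. Without detectability, therefore, no trajectory is bounded.

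**Remark 2 (The order of the rate is optimal).** Take $n_x=n_y=1$ and $A=1$. The adversary always chooses $(\overline\lambda_w,\overline\lambda_v)$, so the exact asymptotic convergence factor is $F_*^2=(1-\overline\lambda_w/\overline Q)^2\ge1-2\chi/\kappa$. Also, $\kappa\to\infty$ as $C\to0$. For fixed ambiguity sets, the order $1/\kappa$ in (15) cannot be improved.

### 4.3 The Stage-Wise Recursion

For $N=1$, we use Thompson's metric $d_T(P,P')=\log\min\{s\ge1:s^{-1}P\preceq P'\preceq sP\}$.

**Theorem 2.** *Suppose Assumption 1 holds and*
$$\mu:=8\epsilon\chi\sqrt{\max\{2\kappa,\chi\}}<1. \tag{17}$$
*Then $\Phi_1$ is a contraction of $(\mathcal X,d_T)$ with factor $1-(1-\mu)/(2\kappa)$. Its iterates converge to a unique fixed point from every $P_0\succeq0$, and the gains converge. If both nominal covariances are multiples of the identity, then $\epsilon\sqrt\kappa\le1/25$ suffices and gives a factor of at most $1-1/(4\kappa)$.*

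See Appendix C.1 for the proof. The order $\kappa^{-1/2}$ is sharp, even for observable systems.

**Theorem 3.** *Let $0<\theta\le1/20$. Each of the following occurs for a model with $\hat\Sigma_w=I_4$, $\hat\Sigma_v=I_2$, $\epsilon=\theta_v=\theta$, and $\epsilon\sqrt\kappa<120$.*

*(i) The pair $(A,C)$ is observable, $\theta_w>0$, and neither the iterates of $\Phi_1$ nor their gains converge for an open set of initial conditions. This set contains the initialization of [7] with nominal prior covariance $I_4$ and any sufficiently small prior radius.*

*(ii) The pair $(A,C)$ is detectable, $\theta_w=0$, and $\Phi_1$ has at least three fixed points and periodic orbits of every period.*

The models are constructed in Section 5. Part (i) contradicts [7, Thm. 3]. Even when the stage-wise recursion converges, its limit need not solve (11).

**Proposition 4.** *Let $\theta_w>0$. Then $\Phi_1(P_*)=P_*$ if and only if $F_*^\top F_*$ is a multiple of the identity. In particular, if $A$ is singular and nonzero, no orbit of $\Phi_1$ converges to $P_*$.*

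See Appendix C.2 for the proof. Thus [7, Cor. 3] fails at every $\theta_w>0$ for the observable pair $A=\begin{bmatrix}0&1\\0&0\end{bmatrix}$, $C=\begin{bmatrix}1&0\end{bmatrix}$. Some change to the recursion, such as the one in Theorem 1, is unavoidable.

### 4.4 Optimality

We return to problem (2). The saddle point in part (i) below is the filtering counterpart of [8]. The estimates that are uniform in the horizon are the new content.

**Theorem 4.** *Suppose Assumption 1 holds, let the radii be arbitrary, and let $P_0\in\mathcal X$.*

*(i) The value of (2) is $J_T(P_0)$. It is attained by (12) with $N_t=T-t+1$, and this filter satisfies*
$$\|P_t-P_*\|+\|u_t-u_*\|+\|K_t-K_*\|\le c(\rho^t+\rho^{T-t}),\qquad1\le t\le T.$$

*(ii) There is a bounded function $h$ on $\mathcal X$ such that*
$$|J_T(P_0)-T\operatorname{Tr}P_*-h(P_0)|\le c\rho^T.$$

*(iii) For every $T$, the worst-case cost of the constant gain $K_*$ over admissible laws is at most $J_T(P_0)+c$.*

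See Appendix D for the proof.

## 5 Counterexamples

This section proves Theorem 3.

### 5.1 Reduction to an Interval Map

For $\xi\in[0,1]$, let $p(\xi)=(1+\theta\xi)^2/(1+(1+\theta\xi)^2)$. Then $0.5\le p\le0.525$ and $0.45\theta\le dp/d\xi\le0.5\theta$. Fix $\xi_0\in[0,1]$, put $a=120/\theta$ and $\theta_w=0$, and take
$$A=\begin{bmatrix}0&0&0&0\\1&0&0&1\\a&0&0&-a\,p(\xi_0)\\0&0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0&0\\0&1&0&0\end{bmatrix}. \tag{18}$$
This pair is detectable because $A^2=0$.

For every $P\succeq0$, the matrix $Q$ is block diagonal with blocks $\{1\},\{2,3\},\{4\}$, and $Q_{11}=Q_{44}=1$. It depends only on $(P_{11},P_{14},P_{44})$. With $q=Q_{22}$ and $z=Q_{23}$, the one-stage objective is
$$\operatorname{Tr}Q-\operatorname{Tr}\big[(\operatorname{diag}(1,q)+V)^{-1}\operatorname{diag}(1,q^2+z^2)\big].$$
Both this function and $\mathcal U_v$ are invariant under a sign change of $V_{12}$, so the unique maximizer is diagonal. Consequently,
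$$D^v=K^\top K=\operatorname{diag}\Big(\frac1{(1+V_{11})^2},\ \frac{q^2+z^2}{(q+V_{22})^2}\Big).$$
By (5) and (10), $V_{ii}=(1+s_i)^2$, where $s_i>0$, $s_1^2+s_2^2=\theta^2$, and $\gamma s_i=D^v_{ii}(1+s_i)$. Hence
$$\zeta:=\frac{s_1}{s_2}=\frac{(1+s_1)(q+V_{22})^2}{(1+s_2)(1+V_{11})^2}\cdot\frac1{q^2+z^2}. \tag{19}$$
The entries $(1,1)$, $(1,4)$, and $(4,4)$ of $\Phi_1(P)$ are $p(s_1/\theta)$, $0$, and $1$.

On matrices with $(P_{11},P_{14},P_{44})=(p(\xi),0,1)$, the recursion is therefore governed exactly by
$$\varphi(\xi)=s_1/\theta=\zeta/\sqrt{1+\zeta^2}\in(0,1).$$
This map is continuous because the maximizer is unique. Its periodic orbits lift to periodic orbits of $\Phi_1$ with the same periods.

On these matrices, $q=2+p(\xi)$ and $z=a(p(\xi)-p(\xi_0))$. Using $s_i\le0.05$ in (19), we get
$$54|\xi-\xi_0|\le|z|\le60|\xi-\xi_0|,\qquad \frac{2.6}{6.4+z^2}\le\zeta\le\frac{3.5}{6.25+z^2}.$$
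It follows that
$$
\begin{aligned}
\varphi(\xi)&>0.3&&\text{if }|\xi-\xi_0|\le0.02,\\
\varphi(\xi)&<0.1&&\text{if }|\xi-\xi_0|\ge0.1,\\
\varphi(\xi)&<0.02&&\text{if }|\xi-\xi_0|\ge0.3.
\end{aligned}\tag{20}
$$
Finally, $\overline Q$ is the prior covariance corresponding to $\xi=1$. Thus $\kappa\le\operatorname{Tr}\overline Q\le6+0.81a^2<a^2$, which gives $\theta\sqrt\kappa<120$.

### 5.2 Persistent Oscillation

Take $\xi_0=0$, $\mathcal I_0=[0,0.02]$, and $\mathcal I_1=[0.3,1]$. By (20), $\varphi$ maps each interval into the interior of the other. Define the disjoint compact sets
$$\mathcal Z_i=\{P\in\mathcal X:\ P_{11}\in p(\mathcal I_i),\ P_{14}=0,\ P_{44}=1\}.$$
For $P\in\mathcal Z_i$, we have $\Phi_1(P)\prec2\overline P$ by (13), and its $(1,1)$ entry is interior to $p(\mathcal I_{1-i})$. The other conditions defining $\mathcal Z_{1-i}$ hold for every image of $\Phi_1$. Hence the $\mathcal Z_i$ have disjoint compact neighborhoods $\mathcal O_i$ of positive definite matrices with $\Phi_1(\mathcal O_i)\subset\mathcal Z_{1-i}$. The gain entry $K_{11}=1-\Phi_1(P)_{11}$ has separated ranges on $\mathcal O_0$ and $\mathcal O_1$.

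Now replace $A_{13}$ and $\theta_w$ by a small $\eta>0$. The rows of $C$ and $CA$ then span $\mathbb R^4$, so the pair is observable. By Berge's maximum theorem and uniqueness, $\pi_1$ converges uniformly on $\mathcal O_0\cup\mathcal O_1$ to its unperturbed version as $\eta\to0$. For small $\eta$, the map $\Phi_1$ therefore sends $\mathcal O_i$ into $\mathcal O_{1-i}$, and the ranges of $K_{11}$ remain separated. The strict bound on $\kappa$ persists by continuity of the stabilizing Riccati solution.

With prior covariance $I_4$ and zero prior radius, the initialization of [7] is the unperturbed $\Phi_1(0)$. There $s_1=s_2$ by symmetry, so $\Phi_1(0)\in\mathcal Z_1$. A small prior radius keeps the initialization in the interior of $\mathcal O_1$, by the same continuity argument. This proves part (i).

### 5.3 Multiple Fixed Points and All Periods

Take $\xi_0=0.2$ in (18). We have
$$\varphi(0)>0,\qquad\varphi(0.1)<0.1,\qquad\varphi(0.2)>0.3,\qquad\varphi(0.3)<0.1.$$
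So each of $(0,0.1)$, $(0.1,0.2)$, and $(0.2,0.3)$ contains a fixed point.

Choose $\xi_2\in(0.2,0.3)$ with $\varphi(\xi_2)=0.3$, and $\xi_1\in(0.1,0.2)$ with $\varphi(\xi_1)=\xi_2$. Then $\varphi^3(\xi_1)<\xi_1<\varphi(\xi_1)<\varphi^2(\xi_1)$. A continuous interval map with such a point has orbits of every period [19, Thm. 1]. This proves part (ii). ∎

## 6 Conclusions

For detectable systems with nondegenerate nominal noise, the stationary SDP of [7] describes the long-run minimax filter at every radius. Recursions with growing look-ahead converge to its solution, whereas the stage-wise recursion can miss it or fail to converge. We have not made $c$ and $N_0$ explicit or found the best constant in the threshold $\kappa^{-1/2}$. Theorem 4 does not cover uncertain noise means.

## Appendix A. Proofs of the Preliminary Results

### A.1 Proof of Lemma 1

The case $\theta_j=0$ is trivial. Otherwise drop the index $j$, and put $\hat X=\hat\Sigma^{1/2}$ and $X=M\hat X$.

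On $(\|D\|_2,\infty)$, the function $\gamma\mapsto\|D(\gamma I-D)^{-1}\hat X\|$ decreases from $\infty$ to $0$ with negative derivative. Thus $\gamma$ is well defined and locally smooth in $D$. We have
$$DX=\gamma(X-\hat X),\qquad\|X-\hat X\|=\theta,\qquad\Sigma=XX^\top\succeq\underline\lambda M^2\succeq\underline\lambda I.$$
In particular, $\Sigma\in\mathcal U_j$. Let $d=\gamma-\|D\|_2$. From $\theta\ge\underline\lambda^{1/2}\|D\|_2/d$ we get $d\ge\|D\|_2/\epsilon$.

(i) By (4), $\Sigma'=(X+E)(X+E)^\top$ with $\|X+E-\hat X\|\le\theta$. Therefore $2\langle X-\hat X,E\rangle\le-\|E\|^2$, and
$$\langle D,\Sigma-\Sigma'\rangle=-2\gamma\langle X-\hat X,E\rangle-\langle E,DE\rangle\ge d\|E\|^2.$$
Since $\Sigma'-\Sigma=E(X+E)^\top+XE^\top$, we also have $\|\Sigma'-\Sigma\|^2\le4\overline\lambda\|E\|^2$. This gives (6).

(ii) Differentiation yields $(\gamma I-D)\dot X=\dot DX-\dot\gamma(X-\hat X)$ and $\langle\dot X,X-\hat X\rangle=0$. For two directions, it follows that
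$$\langle\dot D_1,\dot\Sigma_2\rangle=2\langle\dot D_1X,\dot X_2\rangle=2\langle(\gamma I-D)\dot X_1,\dot X_2\rangle.$$
This form is symmetric and positive semidefinite. Taking equal directions gives $\|\dot X\|\le\overline\lambda^{1/2}\|\dot D\|/d$.

Next, $\gamma\theta=\|DX\|\ge\underline\lambda^{1/2}\|D\|$ and $1+\epsilon\le\sqrt\chi$. Hence $d\ge\gamma/(1+\epsilon)\ge\|D\|/(\epsilon\sqrt\chi)$. As $\Sigma^{-1/2}X$ is orthogonal, $|\dot\Sigma|_\Sigma\le2\underline\lambda^{-1/2}\|\dot X\|$, and (7) follows. ∎

### A.2 Proof of Proposition 1

Consider two trajectories with arbitrary positive definite noise covariances. Let $\delta$ denote a primed quantity minus the unprimed one. Adjoint matrices always belong to the unprimed trajectory. Completing the square gives $L_tQ_t'L_t^\top+K_tV_t'K_t^\top=P_t'+\delta K_tS_t'\delta K_t^\top$, and so
$$\delta P_t=F_t\delta P_{t-1}F_t^\top+L_t\delta W_tL_t^\top+K_t\delta V_tK_t^\top-\delta K_tS_t'\delta K_t^\top. \tag{21}$$
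Define
$$g_t=-\langle D_t^w,\delta W_t\rangle-\langle D_t^v,\delta V_t\rangle,\qquad k_t=\langle\Lambda_t,\delta K_tS_t'\delta K_t^\top\rangle\ge0,\qquad m_s=\sum_{t=s+1}^N(g_t+k_t).$$
Pairing (21) with $\Lambda_t$ yields
$$\langle\Lambda_t,\delta P_t\rangle=\langle\Lambda_{t-1}-I,\delta P_{t-1}\rangle-g_t-k_t. \tag{22}$$
Summation gives, for $0\le s<N$,
$$\sum_{t=s+1}^{N-1}\operatorname{Tr}\delta P_t+\langle H,\delta P_N\rangle=\langle\Lambda_s-I,\delta P_s\rangle-m_s. \tag{23}$$

Take $\delta P_0=0$. The $k_t$ are nonnegative and of second order in the change of decisions. Thus the objective has gradient $(D_t^w,D_t^v)_t$, lies below its tangent planes, and is concave.

A maximizer exists by compactness. By first-order optimality and Lemma 1(i), it satisfies (10). Conversely, if (10) holds, then (6) gives $m_0>0$ for every other feasible sequence. ∎

### A.3 Proof of Proposition 2

For fixed $u\in\mathcal U$, the map $\mathcal R(\cdot,u)$ has a unique positive semidefinite fixed point $P(u)$. It attracts all positive semidefinite initial conditions, and its matrix $F$ is Schur stable [2, Ch. 4]. By the implicit function theorem, $P(u)$ is smooth in $u$.

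Iterating $P\preceq\mathcal R(P,u)$ gives $P\preceq P(u)$. So the solutions of (11) are the pairs $(P(u),u)$ that maximize $\operatorname{Tr}P(u)$ over $\mathcal U$.

Let $u_*$ be a maximizer. Applying (22) to constant trajectories with $\Lambda_t\equiv\Lambda_*$ gives $\operatorname{Tr}P(u')-\operatorname{Tr}P_*=-g-k$. As in Appendix A.2, $u_*$ satisfies (10) with adjoint $\Lambda_*$ and is the only maximizer. Proposition 1 gives the last assertion. ∎

### A.4 Proof of Lemma 2

We have $Q\preceq\alpha\overline Q-(\alpha-1)\overline\lambda_wI\preceq\alpha'\overline Q$, where $\alpha'=\alpha-(\alpha-1)/\kappa\ge1$. Also, $V\preceq\alpha'\overline\lambda_vI$, $Q\succeq\underline\lambda_wI$, and $V\succeq\underline\lambda_vI$. The last expression in (3) now gives (13). Taking $\alpha=2$ gives the first part of (14). Finally,
$$F_tP_{t-1}F_t^\top=L_t(Q_t-W_t)L_t^\top\preceq\Big(1-\frac1{2\kappa}\Big)P_t.$$
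Iterating and using the bounds that define $\mathcal X$ proves the second part. ∎

## Appendix B. Proofs for Convergence

### B.1 Proof of Proposition 3

Use the notation of Appendix A.2, and put $\beta=8\epsilon\chi$ and $r=1-1/(4\kappa)$. For a pair $\Sigma,\Sigma'\succ0$, write
$$\Gamma(\Sigma)=\delta\Sigma\,(\Sigma')^{-1}\delta\Sigma=\Sigma'-2\Sigma+\Sigma(\Sigma')^{-1}\Sigma.$$
In the first three steps, the unprimed trajectory is optimal, and the primed one is any feasible trajectory in $\mathcal X$.

*Step 1: measurement update.* Suppress the index $t$. Since $LQ=P$ and $KV=PC^\top$,
$$
\begin{aligned}
L\Gamma(Q)L^\top+K\Gamma(V)K^\top
&=P'+\delta K\,S'\delta K^\top-2P+P\big[(Q')^{-1}+C^\top(V')^{-1}C\big]P\\
&=\Gamma(P)+\delta K\,S'\delta K^\top.
\end{aligned}\tag{24}
$$

*Step 2: prediction.* We claim that
$$\Gamma(Q_t)\preceq rA\Gamma(P_{t-1})A^\top+2\Gamma(W_t). \tag{25}$$
Apply Young's inequality to both terms of $\delta Q_t=A\delta P_{t-1}A^\top+\delta W_t$. For all vectors $x,y$,
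$$2y^\top\delta Q_tx\le y^\top\big(r^{-1}AP_{t-1}'A^\top+\tfrac12W_t'\big)y+x^\top\big(rA\Gamma(P_{t-1})A^\top+2\Gamma(W_t)\big)x.$$
The first matrix on the right equals $r^{-1}[Q_t'-(1-r/2)W_t']$. It is at most $Q_t'$, because $(1-r/2)W_t'\succeq Q_t'/(4\kappa)$ by (14). Choosing $y=(Q_t')^{-1}\delta Q_tx$ proves (25).

*Step 3: energy inequality.* By (6) and (10), both summands of $g_t$ are nonnegative. Since $\operatorname{Tr}\Gamma(\Sigma)\le\|\delta\Sigma\|^2/\underline\lambda_j$ on $\mathcal U_j$, (6) also gives
$$2\langle D_t^w,\Gamma(W_t)\rangle+\langle D_t^v,\Gamma(V_t)\rangle\le\beta g_t.$$
Pair (24) with $\Lambda_t$, and use (25) and $F_t^\top\Lambda_tF_t\preceq\Lambda_{t-1}$. The result is
$$e_t+k_t\le r\,e_{t-1}+\beta g_t. \tag{26}$$

*Step 4: decay.* Now let the primed trajectory be optimal too. Its tail is optimal from $P_s'$, so by (23) it minimizes $m_s$ among all continuations from $P_s'$. One such continuation uses the unprimed decisions. For it, $g_t=0$, and (26) telescopes to $\sum_{t>s}k_t\le e_s$. Therefore
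$$0\le m_s\le e_s. \tag{27}$$
Let $\mathcal E_t=e_t+\beta m_t$, so that $e_t\le\mathcal E_t\le(1+\beta)e_t$. By (26),
$$\mathcal E_t\le r\,e_{t-1}+\beta m_{t-1}=\mathcal E_{t-1}-(1-r)e_{t-1}\le\Big(1-\frac{1-r}{1+\beta}\Big)\mathcal E_{t-1}\le\rho^2\mathcal E_{t-1}.$$
Iteration proves the claim. ∎

### B.2 Proof of Theorem 1(i) and (ii)

*Step 1: dependence on the initial condition.* Let $0\prec H\preceq\Lambda_*$. By (14), the matrices $\Lambda_t$ are uniformly bounded, and $\Lambda_t\succeq I$ for $t<N$. Proposition 3 therefore gives, for optimal trajectories,
$$\|\delta P_t\|\le c\rho^t\|\delta P_0\|\quad(t<N),\qquad\|\delta P_N\|\le c\,\lambda_{\min}(H)^{-1/2}\rho^N\|\delta P_0\|. \tag{28}$$
For $H=I$, the norms $\|D_1^w\|_2\ge\|L_1\|_2^2$ and $\|D_1^v\|_2\ge\|K_1\|_2^2$ are bounded away from zero by compactness. If the unprimed trajectory is optimal and the primed one is feasible, (6) gives
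$$\|\delta u_1\|^2\le c\,g_1\le c\,m_0. \tag{29}$$
Together with (27), this shows that the maps $\pi_N$ are Lipschitz on $\mathcal X$, uniformly in $N$.

*Step 2: dependence on the horizon.* Let $H\in\{I,\Lambda_*\}$. The function $\tau\mapsto J_N^{\tau H}(P)$ is convex and Lipschitz on $[0,1]$, and equals $J_{N-1}(P)$ at $0$. At $\tau>0$ it has the subgradient $\langle H,P_N^\tau(P)\rangle$, where $P_N^\tau(P)$ is the optimal terminal covariance. Hence
$$\Delta_N^H(P):=J_N^H(P)-J_{N-1}(P)=\int_0^1\langle H,P_N^\tau(P)\rangle\,d\tau.$$
Since $\tau^{-1/2}$ is integrable, (28) implies
$$|\Delta_N^H(P)-\Delta_N^H(P')|\le c\rho^N\|P-P'\|\qquad\text{on }\mathcal X. \tag{30}$$

Fix $P_0\in\mathcal X$, and let the unprimed trajectory be optimal for $J_N(P_0)$. Let $u_1'$ be the first optimal decision for $J_{N+1}^H(P_0)$, and continue it optimally for $J_{N-1}(P_1')$. By definition, $u_1'$ maximizes $\operatorname{Tr}P_1'+J_N^H(P_1')$. Therefore (23) gives
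$$m_0=\operatorname{Tr}P_1+J_{N-1}(P_1)-\operatorname{Tr}P_1'-J_{N-1}(P_1')\le\Delta_N^H(P_1')-\Delta_N^H(P_1).$$
As $\|\delta P_1\|\le c\|\delta u_1\|$, (29) and (30) yield $\|\delta u_1\|\le c\rho^N$.

With $H=I$, this says $\sup_{\mathcal X}\|\pi_{N+1}-\pi_N\|\le c\rho^N$. So $\pi_\infty$ exists, is Lipschitz, and is approached at the stated rate. With $H=\Lambda_*$ and $P_0=P_*$, Proposition 2 gives $\|\pi_N(P_*)-u_*\|\le c\rho^N$. Hence $\pi_\infty(P_*)=u_*$ and $\Phi_\infty(P_*)=P_*$.

*Step 3: conclusion.* At time $t$, the optimal trajectory for $J_N(P)$ equals $\Phi_{N-t+1}\circ\dots\circ\Phi_N(P)$. As $N\to\infty$, this tends to $\Phi_\infty^t(P)$. Passing to the limit in (28) proves (i), including uniqueness of the fixed point.

For (ii), write
$$P_t-\Phi_\infty^t(P_0)=\sum_{s=1}^t\Big[\Phi_\infty^{t-s}\big(\Phi_{N_s}(P_{s-1})\big)-\Phi_\infty^{t-s}\big(\Phi_\infty(P_{s-1})\big)\Big].$$
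By (i), the $s$th term has norm at most $c\rho^{t-s+N_s}$, and $\|\Phi_\infty^t(P_0)-P_*\|\le c\rho^t$. Moreover, $\|u_t-u_*\|\le c\rho^{N_t}+c\|P_{t-1}-P_*\|$, and $K_t$ is a Lipschitz function of $(P_{t-1},u_t)$. This proves (16). Lemma 2 extends the convergence statement to all $P_0\succeq0$. ∎

### B.3 Proof of Theorem 1(iii)

**Lemma 3.** *Each $\pi_N$ with $N<\infty$ is smooth near $\mathcal X$. Its first two derivatives are bounded on $\mathcal X$, uniformly in $N$.*

*Proof.* Equip sequences with the $\ell^2$ norm. Write (10) as $\mathbf u=\mathbf b(\mathbf D(\mathbf u,P_0))$, where $\mathbf D$ is the gradient of the objective and $\mathbf b$ applies (5) to each block.

On $\mathcal U^N\times\mathcal X$, the blocks of $\mathbf D$ lie in fixed compact sets of nonzero positive semidefinite matrices. By Lemma 1(ii), the first two derivatives of $\mathbf b$ are uniformly bounded there.

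To bound those of $\mathbf D$, differentiate along a line in $(\mathbf u,P_0)$ with a unit direction, and put $a_t=\|\dot u_t\|+\|\dot P_{t-1}\|$. With constants independent of $t$ and $N$,
$$
\begin{aligned}
\dot P_t&=F_t\dot P_{t-1}F_t^\top+O(\|\dot u_t\|),\\
\ddot P_t&=F_t\ddot P_{t-1}F_t^\top+O(a_t^2),\\
\dot\Lambda_{t-1}&=F_t^\top\dot\Lambda_tF_t+O(a_t),\\
\ddot\Lambda_{t-1}&=F_t^\top\ddot\Lambda_tF_t+O\big(a_t^2+\|\ddot P_{t-1}\|+a_t\|\dot\Lambda_t\|\big).
\end{aligned}
$$
The boundary conditions are $\|\dot P_0\|\le1$ and $\ddot P_0=\dot\Lambda_N=\ddot\Lambda_N=0$. By (14) and Young's convolution inequality, each recursion has a uniformly bounded solution operator on $\ell^2$. The $\ell^2$ norm of a termwise product is at most the product of the $\ell^2$ norms. Taken in order, all four sequences are therefore uniformly bounded in $\ell^2$. By (9), so are $\dot{\mathbf D}$ and $\ddot{\mathbf D}$.

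The Jacobian of $\mathbf u-\mathbf b(\mathbf D)$ in $\mathbf u$ is $I+BG$. Here $B$, the derivative of $\mathbf b$, is positive semidefinite by Lemma 1(ii), and $G=-\partial_{\mathbf u}\mathbf D$ is positive semidefinite by concavity. Thus
$$(I+BG)^{-1}=I-B^{1/2}(I+B^{1/2}GB^{1/2})^{-1}B^{1/2}G$$
has norm at most $1+\|B\|_2\|G\|_2\le c$. The implicit function theorem gives a smooth local solution with uniformly bounded first and second derivatives. By Proposition 1, this solution is the maximizer. ∎

The set $\mathcal X$ is compact and convex and has nonempty interior. By Lemma 3, part (i), and the Arzelà–Ascoli theorem, $\Phi_N\to\Phi_\infty$ in $C^1(\mathcal X)$.

Choose $n$ with $c\rho^n<\rho_1^n$, where $c$ is the constant in (i). By the chain rule, the derivative of $\Phi_N^n$ has norm at most $\rho_1^n$ on $\mathcal X$ for all large $N$. Then $\Phi_N^n$ is a contraction. Its unique fixed point is also fixed by $\Phi_N$, and it attracts $\mathcal X$ at rate $\rho_1$.

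Lemma 2 extends uniqueness and attraction to all $P_0\succeq0$. The gains converge at the same rate because $\pi_N$ is Lipschitz. Finally, letting $t\to\infty$ in (16) with $N_s\equiv N$ gives $\|P^{(N)}-P_*\|\le c\rho^N$. ∎

## Appendix C. Proofs for the Stage-Wise Recursion

### C.1 Proof of Theorem 2

By Lemma 3, we may differentiate $(W,V)=\pi_1(P)$ at $P\in\mathcal X$ in a direction with $|\dot P|_P=1$. Put $\omega=\max\{|\dot W|_W,|\dot V|_V\}$ and $\nu=\max\{1,\omega\}$. The matrices
$$E_Q=Q^{-1/2}\dot QQ^{-1/2},\qquad E_V=V^{-1/2}\dot VV^{-1/2}$$
have spectral norm at most $\nu$. The condition numbers of $Q$ and $V$ are at most $2\kappa$ and $\chi$.

Let $\tilde C=V^{-1/2}CQ^{1/2}$ and $\tilde L=Q^{-1/2}LQ^{1/2}=(I+\tilde C^\top\tilde C)^{-1}$. Differentiating (3) gives
$$\dot K=\big(Q^{1/2}\tilde LE_QQ^{-1/2}\big)K-K\big(V^{1/2}E_V\,V^{1/2}S^{-1}V^{1/2}\,V^{-1/2}\big).$$
Since $\tilde L\preceq I$ and $V\preceq S$, we obtain $\|\dot K\|_{S_4}\le(\sqrt{2\kappa}+\sqrt\chi)\nu\|K\|_{S_4}$.

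Using $\dot L=-\dot KC$, $K=LQC^\top V^{-1}$, and $S^{-1}C=V^{-1}CL$, we also have
$$Q^{-1/2}\dot LQ^{1/2}=-\tilde LE_Q(I-\tilde L)+\tilde L\tilde C^\top E_V\tilde C\tilde L.$$
Because $\|\tilde C\tilde L^{1/2}\|_2\le1$, the last term equals $\tilde L^{1/2}Z\tilde L^{1/2}$ with $\|Z\|_2\le\nu$. By Hölder's inequality, each term on the right has Schatten-4 norm at most $\nu\|\tilde L\|_{S_4}$. Moreover, $\|\tilde L\|_{S_4}^4=\operatorname{Tr}L^4\le\|L\|_{S_4}^4$. Hence $\|\dot L\|_{S_4}\le2\sqrt{2\kappa}\,\nu\|L\|_{S_4}$.

For $D=Y^\top Y$, we have $\|D\|=\|Y\|_{S_4}^2$ and $\|\dot D\|\le2\|Y\|_{S_4}\|\dot Y\|_{S_4}$. Applying this to $D^w=L^\top L$ and $D^v=K^\top K$, and then using (7) and (10), gives $\omega\le\mu\nu$. Since $\mu<1$, it follows that $\omega\le\mu$.

Let $\sigma=1-(1-\mu)/(2\kappa)\ge\mu$. By (14), $\pm\dot Q\preceq APA^\top+\mu W\preceq\sigma Q$. The derivative of $\Phi_1$ therefore satisfies
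$$\pm\big(L\dot QL^\top+K\dot VK^\top\big)\preceq\sigma\,\Phi_1(P).$$

Thompson's metric is the length metric of the norms $|\cdot|_P$, and $s\mapsto P^{1/2}(P^{-1/2}P'P^{-1/2})^sP^{1/2}$ is a shortest path [20]. This path stays in $\mathcal X$ because weighted geometric means are monotone in both arguments. Integrating along it proves the contraction. Banach's theorem and Lemma 2 give global convergence.

For isotropic nominal covariances, $\chi=(1+\epsilon)^2$. If $\epsilon\sqrt\kappa\le1/25$, then $\chi\le1.0816<2\kappa$ and $\mu\le8\sqrt2\cdot1.0816/25<1/2$. ∎

### C.2 Proof of Proposition 4

Suppose $\Phi_1(P_*)=P_*$. Since $\mathcal R(P_*,u_*)=P_*$, the decision $u_*$ attains the one-stage maximum. Propositions 1 and 2 give
$$b_w(L_*^\top L_*)=W_*=b_w(L_*^\top\Lambda_*L_*).$$
The equation $W_*=M\hat\Sigma_wM$ has only one positive definite solution $M$. By (5), the two arguments of $b_w$ are therefore proportional. As $L_*$ is invertible, $\Lambda_*=\alpha I$ for some $\alpha\ge1$, and so $F_*^\top F_*=(1-1/\alpha)I$.

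Conversely, if $F_*^\top F_*$ is a multiple of the identity, then so is $\Lambda_*$. The maps $b_j$ are invariant under positive scaling, so $u_*$ satisfies (10) for $N=1$ and $H=I$.

If $A$ is singular and nonzero, then so is $F_*=L_*A$, and $P_*$ is not a fixed point. By continuity of $\Phi_1$, it is not the limit of an orbit. ∎

## Appendix D. Proof of Theorem 4

(i) Let $u_1,\dots,u_T$ attain $J_T(P_0)$. By dynamic programming, these are the decisions (12) with $N_t=T-t+1$. The Gaussian law with these covariances is admissible. Under it, the KF is optimal among all causal estimators and has cost $J_T(P_0)$. This is a lower bound on (2).

Now run this KF under any admissible law, with noise covariances $(W_t',V_t')$. These lie in the Bures–Wasserstein balls, so $g_t\ge0$ by Lemma 1(i). The error has mean zero, and its covariance $\Pi_t$ satisfies
$$\Pi_t=F_t\Pi_{t-1}F_t^\top+L_tW_t'L_t^\top+K_tV_t'K_t^\top,\qquad\Pi_0=P_0.$$
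Thus (21)–(23) hold for $\Pi_t-P_t$ with $k_t=0$. They give $\sum_t\operatorname{Tr}\Pi_t=J_T(P_0)-\sum_tg_t\le J_T(P_0)$, which proves minimax optimality. Substituting $N_s=T-s+1$ in (16) gives the stated estimate.

(ii) By (30), the range of $J_N-J_{N-1}$ over $\mathcal X$ is a compact interval of length at most $c\rho^N$. The recursion
$$J_{N+1}(P)=\max_{u\in\mathcal U}\big\{\operatorname{Tr}\mathcal R(P,u)+J_N(\mathcal R(P,u))\big\}$$
shows that these intervals are nested. Let $\alpha$ be their common point, and put $h=\sum_{N\ge1}(J_N-J_{N-1}-\alpha)$. Then $h$ is bounded and $|J_T-T\alpha-h|\le c\rho^T$.

Proposition 2 gives $J_T^{\Lambda_*}(P_*)=T\operatorname{Tr}P_*+O(1)$. Since $|J_T^{\Lambda_*}-J_T|\le c$ on $\mathcal X$, we conclude that $\alpha=\operatorname{Tr}P_*$.

(iii) Repeat the covariance calculation in (i), with the constant trajectory as reference and $H=\Lambda_*$. Under every admissible law,
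$$\sum_{t=1}^T\operatorname{Tr}\Pi_t\le T\operatorname{Tr}P_*+\langle\Lambda_*-I,P_0-\Pi_T\rangle\le T\operatorname{Tr}P_*+\langle\Lambda_*-I,P_0\rangle.$$
By (ii), the right side is at most $J_T(P_0)+c$. ∎

## References

[1] R. E. Kalman, "A new approach to linear filtering and prediction problems," *J. Basic Eng.*, vol. 82, 1960.

[2] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[3] S. Shafieezadeh-Abadeh, V. A. Nguyen, D. Kuhn, and P. Mohajerin Esfahani, "Wasserstein distributionally robust Kalman filtering," *NeurIPS*, 2018.

[4] V. A. Nguyen, S. Shafieezadeh-Abadeh, D. Kuhn, and P. Mohajerin Esfahani, "Bridging Bayesian and minimax mean square error estimation via Wasserstein distributionally robust optimization," *Math. Oper. Res.*, vol. 48, 2023.

[5] T. Kargin, J. Hajar, V. Malik, and B. Hassibi, "Distributionally robust Kalman filtering over finite and infinite horizon," arXiv:2407.18837, 2024.

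[6] B. Acciaio, S. Hou, and E. Kolleck, "Distributionally robust Kalman filter under adapted Wasserstein ambiguity," arXiv:2612.42931, 2026.

[7] M. Jang, A. Hakobyan, and I. Yang, "Distributionally robust Kalman filter," arXiv:2512.06286, 2025.

[8] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Distributionally robust linear quadratic control," *NeurIPS*, 2023.

[9] B. Taşkesen, D. A. Iancu, Ç. Koçyiğit, and D. Kuhn, "Optimality of linear policies in distributionally robust linear quadratic control," arXiv:2508.11858, 2025.

[10] Y. Wu and Z. Ji, "Mean-covariance turnpikes in Wasserstein distributionally robust linear-quadratic control," arXiv:2608.26986, 2026.

[11] M. Zorzi and B. C. Levy, "On the convergence of a risk sensitive like filter," *IEEE Conf. Decision and Control*, 2015.

[12] L. W. McKenzie, "Turnpike theory," *Econometrica*, vol. 44, 1976.

[13] L. Grüne and M. Stieler, "Asymptotic stability and transient optimality of economic MPC without terminal conditions," *J. Process Control*, vol. 24, 2014.

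[14] T. Damm, L. Grüne, M. Stieler, and K. Worthmann, "An exponential turnpike theorem for dissipative discrete time optimal control problems," *SIAM J. Control Optim.*, vol. 52, 2014.

[15] M. Zanon and T. Faulwasser, "Economic MPC without terminal constraints: Gradient-correcting end penalties enforce asymptotic stability," *J. Process Control*, vol. 63, 2018.

[16] H. Lee and Y. Lim, "Invariant metrics, contractions and nonlinear matrix equations," *Nonlinearity*, vol. 21, 2008.

[17] R. Bhatia, T. Jain, and Y. Lim, "On the Bures–Wasserstein distance between positive definite matrices," *Expo. Math.*, vol. 37, 2019.

[18] M. Gelbrich, "On a formula for the $L^2$ Wasserstein metric between measures on Euclidean and Hilbert spaces," *Math. Nachr.*, vol. 147, 1990.

[19] T.-Y. Li and J. A. Yorke, "Period three implies chaos," *Amer. Math. Monthly*, vol. 82, 1975.

[20] R. D. Nussbaum, "Finsler structures for the part metric and Hilbert's projective metric and applications to ordinary differential equations," *Differential Integral Equations*, vol. 7, 1994.
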